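\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\KK{\mathbb{K}}
\def\dd{{\rm d}}
\def\II{{\rm I}}

\begin{document}

\title{On Minimax Approximation of Coupled Forward-Backward Equations
with Analytic Coefficients and Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study a forward-backward stochastic differential equation with small
nondegenerate noise $\varepsilon$, in which the forward trend depends on an
unknown parameter and on the backward component. An approximation of this
component then drives the observed process and so determines what can be
learned. We suppose that the trend and the limit solution are real analytic, the
parameter set is compact and the approximations are bounded. We show that the
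minimax integrated mean square error is determined, up to logarithmic
corrections and a term $O(\varepsilon^2)$, by a deterministic two-point
modulus. No identifiability condition is needed. If the parameter set is
subanalytic and the limit initial value depends on the parameter, this error is
a rational power of $\varepsilon$ up to logarithms. For trends affine in the
parameter we find, under explicit additional conditions, its exact order, which
can be $\varepsilon^{6/5},\varepsilon^{10/9},\varepsilon^{14/13},\ldots$. The
two-point characterization fails for $C^\infty$ coefficients.
\end{abstract}

\section{Introduction}

Suppose that a system is described on a fixed interval $[0,T]$ by the
{\it forward} and {\it backward} equations
\begin{align}
\label{fw}
\dd X_t&=S(\vartheta,t,X_t,Y_t)\,\dd t+\varepsilon\,\sigma(t,X_t)\,\dd W_t,
& X_0&=x_0,\\
\label{bw}
\dd Y_t&=-f(\vartheta,t,X_t,Y_t,Z_t)\,\dd t+Z_t\,\dd W_t,
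& Y_T&=\Phi(\vartheta,X_T).
\end{align}
Here $X_t\in\RR^n$, $Y_t\in\RR^p$, $W$ is an $n$-dimensional Wiener process,
$\varepsilon\rightarrow0$, and the parameter
$\vartheta\in\Theta\subset\RR^d$ is unknown. For the theory with known
$\vartheta$ see Pardoux \& Peng \cite{PP}, El Karoui, Peng \& Quenez \cite{EPQ}
and Ma \& Yong \cite{MY}. Typically $Y_t=u(t,X_t,\vartheta)$, where $u$ solves a
parabolic equation.

The problem of approximating $Y_t$ from the past of the forward process was
posed by Kutoyants \& Zhou \cite{KZ}, for $S$ not depending on $Y$. They
substitute a one-step maximum likelihood estimator in $u$ and prove asymptotic
efficiency at each moment after a fixed learning interval. Later works treat
large samples and unknown volatility \cite{Kut14} and a hidden forward equation
\cite{CK}. In all of them the observations are not affected by the
approximation.

In a coupled system, such as those given by the maximum principle, $Y$ is an
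input of the forward equation. If $\vartheta$ is unknown, this input is not
available. One has to apply an approximation $\bar Y$, and what one observes is
\begin{equation}
\label{obs}
\dd\bar X_t=S(\vartheta,t,\bar X_t,\bar Y_t)\,\dd t
+\varepsilon\,\sigma(t,\bar X_t)\,\dd W_t,\qquad \bar X_0=x_0,
\end{equation}
where $\bar Y_t$ is a function of $(\bar X_s,s\leq t)$. A deliberate error in
$\bar Y$ can now bring information on $\vartheta$ and reduce later errors. This
is the dual effect of Feldbaum \cite{Fel}. The cost of learning has to be
counted, so we study the minimax risk on the whole interval,
\begin{equation}
\label{risk}
R_\varepsilon=\inf_{\bar Y}\,\sup_{\vartheta\in\Theta}\,
\Ex_\vartheta\int_0^T|\bar Y_t-Y_t|^2\,\dd t .
\end{equation}

We assume that $\Theta$ is compact, $\sigma$ is nondegenerate, $S$ is real
analytic and Lipschitz in $x$, $Y_t$ is within $O(\varepsilon)$ of an analytic
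limit $y_t(\vartheta)$, and $\bar Y$ takes values in a fixed ball. Let
$\rho(\varepsilon)$ be the largest $r$ with the following property: the limit
solutions for some two parameters move apart by $r$ in squared $L^2$ norm before
any perturbation of the input with energy $r$ can separate these parameters at
noise level $\varepsilon$. Our main result (Theorems \ref{T1} and \ref{T2}) is
that for some $\beta>0$
$$
c\,\rho(\varepsilon)-C\varepsilon^2\;\leq\;R_\varepsilon\;\leq\;
C\lambda\,\rho(\varepsilon\lambda^\beta)+C\varepsilon^2,\qquad
\lambda=\ln\frac1\varepsilon .
$$
No identifiability, controllability or rank condition is imposed. In the
definition of $\rho$ each pair of parameters has its own input and its own run
of the system from $x_0$. An approximation has only one run for all pairs. The
upper bound says that this costs only logarithms. It is attained by repeating one
probing signal on dyadic intervals. For $C^\infty$ coefficients it is false: we
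give an example with $\rho(\varepsilon)\leq C\varepsilon$ and
$R_\varepsilon\geq c>0$.

If $\Theta$ is subanalytic and $y_0(\cdot)$ is not constant, it follows that
$R_\varepsilon$ is, up to logarithms, $\varepsilon^q$ with a rational
$q\in[0,2]$ (Theorem \ref{T3}). For $S$ affine in $\vartheta$ and $\Theta$ a
ball, Theorem \ref{T4} gives exact orders in terms of two indices. They measure
the degeneracy of the Fisher information at $t=0$, along the limit solution
(index $m$) and along arbitrary inputs (index $k$). If $y_0$ is sensitive to a
most degenerate direction, then
$$
R_\varepsilon\asymp
\begin{cases}
\varepsilon^2\ln(1/\varepsilon), & k=0,\ m=0,\\
\varepsilon^{(4m+2)/(4m+1)}, & k=0,\ 1\leq m<\infty,\\
\varepsilon, & k=0,\ m=\infty,\\
\varepsilon^{2/(2k+1)}, & 1\leq k<\infty .
\end{cases}
$$
The last line requires $S$ to be affine in $y$, with one more condition if
$k=1$. The rate $\varepsilon^{6/5}$ already occurs for a scalar linear system
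with constant coefficients. There an observer of the exact solution $X$ cannot do
better than $\varepsilon^{2/3}$.

The closest results belong to adaptive control. With $\varepsilon^{-2}$ as
sample size, the first and third lines above correspond to the logarithmic and
square-root regrets known for long stationary or episodic problems, see Keskin
\& Zeevi \cite{KeZ}, Simchowitz \& Foster \cite{SF} and, for nonlinear systems,
Wang et al.\ \cite{WLZM}. Finite horizon problems have been solved for particular
linear models by Fefferman et al.\ \cite{FGRW} and Jia \cite{Jia}. The
description of minimax rates by a two-point modulus is due, for estimation
without feedback, to Donoho \& Liu \cite{DL}. The general theory of Foster et
al.\ \cite{FKQR} concerns repeated rounds of one decision problem. To our
knowledge, no characterization was available for one run of a nonlinear system
with small noise, and the rates in the second line are new.

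Our probing signal is a quantitative version of the universal inputs of Sussmann
\cite{Sus}, see also Sontag, Wang \& Megretski \cite{SWM}. It is built with
the Chen--Fliess expansion \cite{Fl}. The use of finitely generated ideals to get
inequalities uniform in a parameter goes back to Bautin, see Roytwarf \& Yomdin
\cite{RY}. The rescaling of vector fields is in the spirit of Nagel, Stein \&
Wainger \cite{NSW}. What we need, and prove, is that one signal is within a
constant of the best input for all pairs of parameters, all durations and all
energies simultaneously.

\section{Main results}

The following conditions are assumed throughout this section.

\medskip\noindent
{\bf C1.} {\it The set $\Theta$ is compact. The function $S$ is real analytic in
a neighborhood of $\Theta\times[0,T]\times\RR^n\times\RR^p$. It is Lipschitz in
$x$, uniformly in $\vartheta,t$ and in $y$ from bounded sets. The matrix
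$\sigma$ is continuous, uniformly Lipschitz in $x$, bounded, and has a bounded
inverse.}

\medskip\noindent
{\bf C2.} {\it The system \eqref{fw}--\eqref{bw} has a solution adapted to $W$,
and
$$
\sup_{\vartheta\in\Theta}\,\sup_{t\leq T}\,
\Ex_\vartheta|Y_t-y_t(\vartheta)|^2\leq C\varepsilon^2,
$$
where $y_t(\vartheta)$ is real analytic in a neighborhood of
$[0,T]\times\Theta$.}

\medskip
A sufficient condition for C2 is given in Section 3. Fix a closed ball
$\BB\subset\RR^p$ containing all $y_t(\vartheta)$ in its interior. An {\it
approximation} is a measurable nonanticipative functional
$\bar Y_t=\bar Y_t(\bar X_s,s\leq t)$ with values in $\BB$, which may depend on
$\varepsilon$. By Girsanov's theorem, \eqref{obs} has a weak solution, its law
$\Pb_\vartheta$ is unique, and these laws are equivalent. In \eqref{risk} the
process $Y$ is driven by the same $W$ as $\bar X$.

Positive constants $c,C$ depend only on the model and on $\BB$, and $a\asymp b$
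means $cb\leq a\leq Cb$. All statements are for sufficiently small
$\varepsilon$, and $\lambda=\ln(1/\varepsilon)$. We call
$\Ex_\vartheta\int_0^T|\bar Y_t-y_t(\vartheta)|^2\dd t$ the {\it reduced risk}.
By C2 the square roots of the risk and of the reduced risk differ by at most
$C\varepsilon$, so we work with the latter.

An {\it input} is a measurable function $g:[0,T]\rightarrow\BB$. Denote by $x^g$
the solution of
$$
\frac{\dd x_t}{\dd t}=S(\vartheta,t,x_t,g_t)
$$
starting from $x_0$, and by $x_t(\vartheta)$ the solution for $g=y(\vartheta)$.
All these trajectories stay in a closed ball $\KK$. By Gronwall's lemma, for any
approximation
\begin{equation}
\label{gron}
\sup_{t\leq T}|\bar X_t-x^{\bar Y}_t|\leq C\varepsilon\,\xi,\qquad
\xi=\sup_{t\leq T}\Big|\int_0^t\sigma(s,\bar X_s)\,\dd W_s\Big| .
\end{equation}
For $\vartheta,\theta\in\Theta$ put
$\Delta(t,x,y)=S(\theta,t,x,y)-S(\vartheta,t,x,y)$ and
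\begin{align*}
D(\vartheta,\theta;t)&=\int_0^t|y_s(\theta)-y_s(\vartheta)|^2\,\dd s,\\
\II(\vartheta,\theta;t,r)&=\sup\Big\{\int_0^t|\Delta(s,x^g_s,g_s)|^2\,\dd s\ :\
\int_0^t|g_s-y_s(\vartheta)|^2\,\dd s\leq r\Big\}.
\end{align*}
The {\it two-point modulus} is
\begin{equation}
\label{rho}
\rho(\varepsilon)=\sup\big\{r\geq0:\ D(\vartheta,\theta;t)\geq r,\
\II(\vartheta,\theta;t,r)\leq\varepsilon^2\ \mbox{ for some }
\vartheta,\theta,t\big\}.
\end{equation}

Let us describe the approximation. A {\it pattern} consists of a finite set
$V\subset\BB$ and a step function $\psi$ on $[0,1]$ with values in the alphabet
${\cal A}=\{0,1,\ldots,p\}\sqcup V$. Let $e_1,\ldots,e_p$ be the basis of
$\RR^p$, let $e_0=0$, and fix $b>0$ such that all points $y_t(\eta)+be_j$,
$\eta\in\Theta$, lie in $\BB$. Given a {\it center} $\eta\in\Theta$ and an {\it
amplitude} $\alpha\in[0,1]$, put
$$
y^a_t=y_t(\eta)+\alpha be_a,\ \ \kappa_a=1\quad(a=0,\ldots,p),\qquad\quad
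y^a_t=a,\ \ \kappa_a=\alpha\quad(a\in V).
$$
The {\it probe} on an interval $[t,t+\ell]$ is the following input. For
$0\leq\tau\leq1$, at the moment
$$
s(\tau)=t+\ell\int_0^\tau\kappa^2_{\psi(\tau')}\,\dd\tau'
$$
it equals $y^{\psi(\tau)}_{s(\tau)}$, and on $(s(1),t+\ell]$ it equals $y(\eta)$.
Thus it combines long small deviations from $y(\eta)$ with short large ones, and
it satisfies
\begin{equation}
\label{energy}
\int_t^{t+\ell}|g_s-y_s(\eta)|^2\,\dd s\leq C\ell\alpha^2 .
\end{equation}
Define the weight $\omega_{s(\tau)}=1/\kappa_{\psi(\tau)}$, with $\omega_s=0$ for
$s>s(1)$. If $\alpha=0$, the letters from $V$ take no time and are skipped in
both definitions. The weight is a nonrandom step function, and
$\int\omega_s\,\dd s\leq\ell$, $\int\omega_s^2\,\dd s\leq\ell$. After the probe
we compute a measurable {\it minimum distance estimator} (MDE, cf.\
\cite{Kut94})
\begin{equation}
\label{mde}
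\eta^*\in\mathop{\rm arg\,min}_{\theta\in\Theta}\ \sup_{t\leq t'\leq t+\ell}
\Big|\int_t^{t'}\omega_s\big[\dd\bar X_s-S(\theta,s,\bar X_s,\bar Y_s)\,\dd s
\big]\Big| .
\end{equation}

The {\it dyadic scheme} with times $t_i=2^it_0$, $0\leq i\leq J$, and amplitudes
$\alpha_i$ works as follows. On $[0,t_0]$ it applies $y(\eta_0)$ with an
arbitrary $\eta_0\in\Theta$. On $[t_i,t_{i+1}]$, $i<J$, it applies the probe with
center $\eta_i$ and amplitude $\alpha_i$, and $\eta_{i+1}$ is the resulting MDE.
On $[t_J,T]$ it applies $y(\eta_J)$. We denote by $\hat Y$ the dyadic scheme with
\begin{equation}
\label{sched}
t_0=r=\rho(\varepsilon\lambda^\beta)+\varepsilon^3,\qquad \alpha_i^2=2^{-i},
\qquad J=\max\{i\geq1:\ \lambda t_i\leq T\}.
\end{equation}
If there is no such $i$, we put $\hat Y=y(\eta_0)$.

\begin{theorem}
\label{T1}
Let C1 and C2 hold. There exist a pattern and a number $\beta>0$, not depending
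on $\varepsilon$, such that
$$
\sup_{\vartheta\in\Theta}\Ex_\vartheta\int_0^T|\hat Y_t-Y_t|^2\,\dd t\leq
C\lambda\,\rho(\varepsilon\lambda^\beta)+C\varepsilon^2 .
$$
\end{theorem}

The proof rests on four deterministic lemmas. We use two algebraic facts. The
ring of germs of real analytic functions at a point is a Noetherian local ring.
In such a ring, with maximal ideal ${\mathfrak m}$, every ideal satisfies
${\cal J}=\bigcap_j({\cal J}+{\mathfrak m}^j)$ (Krull's theorem, \cite{Mat},
Theorem 8.10).

\begin{lemma}
\label{L1}
Let a scalar function $G(z,v)$ be real analytic in a neighborhood of
${\cal Z}\times\BB$, where ${\cal Z}$ is compact. Then there is a finite set
$V\subset\BB$ such that
$$
\|G(z,\cdot)\|_{C^2(\BB)}\leq C\max_{v\in V}|G(z,v)|,\qquad z\in{\cal Z}.
$$
\end{lemma}
{\bf Proof.} Fix $(z_0,v_0)\in{\cal Z}\times\BB$. Let $({\cal O},{\mathfrak m})$
and $({\cal O}',{\mathfrak m}')$ be the rings of germs at $z_0$ and at
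$(z_0,v_0)$. The ideal ${\cal J}\subset{\cal O}$ generated by all $G(\cdot,v)$,
$v\in\BB$, is generated by finitely many of them, say those with $v\in V(z_0)$.
The class of a germ in ${\cal O}/({\cal J}+{\mathfrak m}^j)$ is a linear function
of its Taylor coefficients of order less than $j$. For $G(\cdot,v)$ this class
vanishes identically on $\BB$. Differentiating in $v$, we get
$\partial_v^\gamma G(\cdot,v_0)\in{\cal J}+{\mathfrak m}^j$ for all multi-indices
$\gamma$ and all $j$.

By Taylor's formula in $v$, the germ of $\partial^\gamma_vG$ at $(z_0,v_0)$ then
belongs to ${\cal J}{\cal O}'+({\mathfrak m}')^j$ for every $j$, hence to
${\cal J}{\cal O}'$. So near $(z_0,v_0)$ we have
$|\partial^\gamma_vG(z,v)|\leq C\max_{v'\in V(z_0)}|G(z,v')|$ for
$|\gamma|\leq2$. A finite cover of ${\cal Z}\times\BB$ completes the proof.
\hfill$\square$

\medskip
From now on $V$ is a set which serves, for $\vartheta,\theta\in\Theta$,
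$t\leq T$ and $x\in\KK$, for all components of $\Delta(t,x,v)$ and for the
function $\pi_0+\langle\pi,S(\vartheta,t,x,v)\rangle$. In the latter we include
$(\pi_0,\pi)$ from the unit ball of $\RR^{1+n}$ in the variable $z$. By
homogeneity the inequality then holds for all $(\pi_0,\pi)$. For $v\in\BB$,
letters $a\in{\cal A}$ and nonempty words $w$ define
\begin{align*}
{\cal L}_v&=\partial_t+\langle S(\vartheta,t,x,v),\nabla_x\rangle, &
L_a&=\kappa_a^2\big(\partial_t+\langle S(\vartheta,t,x,y_t^a),\nabla_x\rangle
\big),\\
F_a(t,x)&=\kappa_a\,\Delta(t,x,y^a_t), & F_{aw}&=L_aF_w .
\end{align*}
The length of $w$ is denoted by $|w|$. The functions $F_w$ and the coefficients
of $L_a$ are analytic in $(t,x,\vartheta,\theta,\eta,\alpha)$ near the compact
set ${\cal K}=[0,T]\times\KK\times\Theta^3\times[0,1]$. It is essential that
${\cal K}$ contains the points with $\theta=\vartheta$ and those with $\alpha=0$.

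\begin{lemma}
\label{L2}
For every sufficiently large $N$ we have on ${\cal K}$
$$
\max_{|w|=N+1}|F_w|\leq C\sum_{|w|\leq N}|F_w| .
$$
\end{lemma}
{\bf Proof.} At a point $z\in{\cal K}$ let ${\cal J}_j$ be the ideal generated by
the germs of the components of $F_w$, $|w|\leq j$. These ideals increase, so
${\cal J}_{j+1}={\cal J}_j$ for some $j=j(z)$. Hence, in an open neighborhood
$U_z$, each component of each $F_w$ with $|w|=j+1$ is a linear combination, with
analytic coefficients, of components of $F_{w'}$, $|w'|\leq j$. Applying the
operators $L_a$ and using induction, we obtain such a representation on the same
$U_z$ for all longer words. Cover ${\cal K}$ by finitely many relatively compact
subsets of the sets $U_z$, and take $N$ at least as large as the corresponding
$j(z)$. \hfill$\square$

\medskip
Fix such an $N$, and for $0<\ell\leq T$ put
$$
M_\ell(t,x)=\Big(\sum_{|w|\leq N}\ell^{\,2|w|-2}\,|F_w(t,x)|^2\Big)^{1/2}.
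$$
This quantity also depends on $\vartheta,\theta,\eta,\alpha$, and the estimates
below are uniform in them. The definition and Lemma \ref{L2} give
\begin{gather}
\label{shift}
\ell^{\,|w|}|F_{aw}|\leq CM_\ell\quad(|w|\leq N),\qquad
\ell^{\,N}|F_{aw}|\leq C\ell M_\ell\quad(|w|=N),\\
\label{scale}
M_\ell\leq M_{\ell'}\leq(\ell'/\ell)^{N-1}M_\ell\qquad(\ell\leq\ell').
\end{gather}
The next lemma shows that $M_\ell$ changes only by a bounded factor along an
input of small energy, and that it bounds the information which such an input
can collect.

\begin{lemma}
\label{L3}
Let $t\leq\ell\leq T$, $0<\alpha\leq1$, and let an input $g$ satisfy
$\int_0^t|g_s-y_s(\eta)|^2\dd s\leq K\ell\alpha^2$. Then, with constants
depending on $K$,
$$
M_\ell(s,x^g_s)\asymp M_\ell(0,x_0)\quad(s\leq t),\qquad
\int_0^t|\Delta(s,x^g_s,g_s)|^2\,\dd s\leq C\ell\,M_\ell(0,x_0)^2 .
$$
\end{lemma}
{\bf Proof.} Fix $(s,x)\in[0,T]\times\KK$ and a smooth scalar function $F$. Write
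$y=y_s(\eta)$ and $\varphi(v)={\cal L}_vF(s,x)$. Then $\varphi(y^j_s)=L_jF$ for
$0\leq j\leq p$, and $\alpha^2\varphi(a)=L_aF$ for $a\in V$. By the choice of $V$
we have $\alpha^2\|\varphi\|_{C^2}\leq C\max_a|L_aF|$. Taylor's formula gives
\begin{align*}
\alpha b\,|\partial_j\varphi(y)|&\leq|\varphi(y^j_s)|+|\varphi(y)|
+C\alpha^2\|\varphi\|_{C^2},\\
|\varphi(v)|&\leq|\varphi(y)|+|v-y|\,|\nabla\varphi(y)|
+C|v-y|^2\|\varphi\|_{C^2}.
\end{align*}
Therefore, for all $v\in\BB$,
\begin{equation}
\label{dom1}
|{\cal L}_vF|\leq C\big(1+\alpha^{-2}|v-y|^2\big)\max_{a\in{\cal A}}|L_aF| .
\end{equation}
Similarly $\alpha\|\Delta(s,x,\cdot)\|_{C^1}\leq C\max_a|F_a|$ and
$\Delta(s,x,y)=F_0$, so
\begin{equation}
\label{dom2}
|\Delta(s,x,v)|\leq C\big(1+\alpha^{-1}|v-y|\big)M_\ell(s,x).
\end{equation}
The vector ${\bf F}_s=\big(\ell^{\,|w|-1}F_w(s,x^g_s)\big)_{|w|\leq N}$ has norm
$M_\ell(s,x^g_s)$. By \eqref{dom1} and \eqref{shift}, for almost all $s$,
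$$
\Big|\frac{\dd{\bf F}_s}{\dd s}\Big|\leq\frac C\ell
\big(1+\alpha^{-2}|g_s-y_s(\eta)|^2\big)\,|{\bf F}_s| .
$$
The integral of the coefficient over $[0,t]$ is at most $C(1+K)$. Gronwall's
lemma, applied in both directions of time, gives the first assertion. The second
then follows from \eqref{dom2}. \hfill$\square$

\medskip
Conversely, one fixed pattern collects this amount of information.

\begin{lemma}
\label{L4}
There exist a step function $\psi$ and $\ell_0>0$ with the following property. If
$\ell\leq\ell_0$ and an input $g$ coincides on $[t,t+\ell]$ with the probe with
center $\eta$ and amplitude $\alpha\in[0,1]$, then
$$
\sup_{t\leq t'\leq t+\ell}\Big|\int_t^{t'}\omega_s\,\Delta(s,x^g_s,g_s)\,\dd s
\Big|\geq c\,\ell\,M_\ell(t,x^g_t).
$$
\end{lemma}
{\bf Proof.} For a step function $\psi$ on an interval $[0,\tau^*]$ and a word
$w=a_1\ldots a_j$, let $E_w(\tau)$ be the Lebesgue measure of the set
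$$
\{0<\tau_1<\ldots<\tau_j<\tau:\ \psi(\tau_1)=a_1,\ldots,\psi(\tau_j)=a_j\}.
$$
We first choose $\psi$ so that the functions $E_w$, $1\leq|w|\leq N$, are
linearly independent. Suppose that $\sum\gamma_wE_w\equiv0$ is a nontrivial
relation, and let $w^*=a_1\ldots a_j$ be a longest word with
$\gamma_{w^*}\neq0$. Extend $\psi$ by the letters $a_1,\ldots,a_j$ with durations
$s_1,\ldots,s_j$. The value of $\sum\gamma_wE_w$ at the new endpoint is a
polynomial in these durations. Only words ending with $w^*$ contribute to the
coefficient of $s_1\cdots s_j$, so this coefficient is $\gamma_{w^*}\neq0$. Hence
some extension destroys the relation, and an extension creates no new ones. The
space of relations has finite dimension, so after finitely many steps it is
trivial. Rescaling the interval to $[0,1]$ preserves independence.

Put $z_\tau=(s(\tau),x^g_{s(\tau)})$. By the definition of the probe,
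$$
\frac{\dd}{\dd\tau}F_w(z_\tau)=\ell\,F_{\psi(\tau)w}(z_\tau),\qquad
\int_t^{s(\tau)}\omega_s\Delta\,\dd s=\ell H(\tau),
$$
where $H(\tau)=\int_0^\tau F_{\psi(\tau')}(z_{\tau'})\,\dd\tau'$. The first
equality, \eqref{shift} and Gronwall's lemma give
$M_\ell(z_\tau)\leq CM_\ell(z_0)$. Substituting the first equality $N$ times in
$H$, we obtain
$$
\Big|H(\tau)-\sum_{|w|\leq N}\ell^{\,|w|-1}F_w(z_0)E_w(\tau)\Big|\leq
\ell^{\,N}\max_{|w|=N+1}\,\sup_{\tau'\leq1}|F_w(z_{\tau'})|\leq
C\ell\,M_\ell(z_0).
$$
By linear independence, the supremum over $\tau$ of the norm of the sum is at
least $cM_\ell(z_0)$. It remains to take $\ell_0$ small. \hfill$\square$

\medskip
The pattern is now fixed. We record two consequences of the lemmas. The first is
a formula for the order of the best possible information: for $0<t\leq T$ and
$0<\alpha\leq1$,
\begin{equation}
\label{formula}
\II(\vartheta,\theta;t,t\alpha^2)\asymp Q(\vartheta,\theta,t,\alpha):=
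\sum_{|w|\leq N}t^{\,2|w|-1}\,|F_w(0,x_0)|^2\,\Big|_{\eta=\vartheta}.
\end{equation}
The upper bound is Lemma \ref{L3} with $\ell=t$ and $\eta=\vartheta$. For the
lower bound apply the probe with center $\vartheta$ on $[0,\ell]$, $\ell=c_0t$,
followed by $y(\vartheta)$. For small $c_0$ we have $\ell\leq\ell_0$, and by
\eqref{energy} the energy is at most $t\alpha^2$. Lemma \ref{L4} and the
Cauchy--Schwarz inequality give $\int|\Delta|^2\dd s\geq c\ell M_\ell(0,x_0)^2$,
which is at least $cQ$ by \eqref{scale}.

The second consequence concerns the MDE \eqref{mde} after a probe with
$\ell\leq\ell_0$. At $\theta=\vartheta$ the minimized quantity equals
$\varepsilon\sup_{t'}|\int_t^{t'}\omega_s\sigma\,\dd W_s|$. Hence for
$\theta=\eta^*$
$$
\sup_{t'}\Big|\int_t^{t'}\omega_s\,\Delta(s,\bar X_s,\bar Y_s)\,\dd s\Big|\leq
2\varepsilon\sup_{t'}\Big|\int_t^{t'}\omega_s\,\sigma(s,\bar X_s)\,\dd W_s\Big| .
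$$
By \eqref{gron}, replacing $\bar X$ by $x^{\bar Y}$ changes the left-hand side by
at most $C\varepsilon\ell\xi$. Lemma \ref{L4} is uniform in $\theta$, $\eta$ and
$g$, so it applies to each realization. We get
\begin{equation}
\label{est}
\sqrt\ell\;M_\ell(t,x^{\bar Y}_t)\big|_{\theta=\eta^*}\leq C\varepsilon\,\zeta,
\qquad \Pb_\vartheta\{\zeta>z\}\leq Ce^{-cz^2},
\end{equation}
where $\zeta=\xi+\ell^{-1/2}\sup_{t'}|\int_t^{t'}\omega_s\sigma\,\dd W_s|$. The
tail bound is the exponential inequality for continuous martingales with bounded
quadratic variation.

\medskip\noindent
{\bf Proof of Theorem \ref{T1}.} Take $\beta=2N$. If $J$ is not defined in
\eqref{sched}, then $\lambda r>T/2$ and the assertion is trivial. Otherwise
$J\leq C\lambda$, because $r\geq\varepsilon^3$. Also
$t_i\leq T/\lambda\leq\ell_0$ and $t_i\alpha_i^2=r$. Let $\zeta_i$ be the
variable in \eqref{est} for the probe on $[t_i,t_{i+1}]$. The event
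$\{\max_i\zeta_i>\lambda\}$ has probability at most
$C\lambda e^{-c\lambda^2}\leq\varepsilon^3$. Since the reduced loss is bounded,
we may work outside this event. We prove by induction that
\begin{equation}
\label{ind}
D(\vartheta,\eta_i;t_{i+1})\leq C_0r\quad(i<J),\qquad
D(\vartheta,\eta_J;T)\leq C_0r,
\end{equation}
where $C_0=1+2({\rm diam}\,\BB)^2$. For $i=0$ this holds because $t_1=2r$.

Suppose that \eqref{ind} holds up to an index $i<J$. By \eqref{energy},
\begin{equation}
\label{loss}
\int_0^{t_{i+1}}|\hat Y_s-y_s(\vartheta)|^2\,\dd s\leq C(i+1)r\leq C\lambda r .
\end{equation}
Consequently $\int_0^{t_i}|\hat Y_s-y_s(\eta_i)|^2\dd s\leq
C(\lambda t_i)\alpha_i^2$. Consider $M$ with $\theta=\eta_{i+1}$, $\eta=\eta_i$
and $\alpha=\alpha_i$. Lemma \ref{L3} with $\ell=\lambda t_i$, together with
\eqref{scale} and \eqref{est}, carries the information back to the starting
point:
\begin{align*}
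M_{t_i}(0,x_0)\leq M_{\lambda t_i}(0,x_0)
&\leq CM_{\lambda t_i}\big(t_i,x^{\hat Y}_{t_i}\big)\\
&\leq C\lambda^{N-1}M_{t_i}\big(t_i,x^{\hat Y}_{t_i}\big)
\leq C\varepsilon\lambda^Nt_i^{-1/2}.
\end{align*}
Now let $g$ be any input with $\int_0^{t_i}|g_s-y_s(\vartheta)|^2\dd s\leq r$. By
\eqref{ind} it satisfies $\int_0^{t_i}|g_s-y_s(\eta_i)|^2\dd s\leq
Ct_i\alpha_i^2$. So Lemma \ref{L3} with $\ell=t_i$ yields
$$
\II(\vartheta,\eta_{i+1};t_i,r)\leq Ct_i\,M_{t_i}(0,x_0)^2\leq
C\varepsilon^2\lambda^{2N}.
$$
Put $t=\min(4\lambda t_i,T)$. Using \eqref{formula} twice with $\alpha=\alpha_i$,
we find
$$
\II(\vartheta,\eta_{i+1};t,r)\leq\II(\vartheta,\eta_{i+1};t,t\alpha_i^2)\leq
C\lambda^{2N-1}\,\II(\vartheta,\eta_{i+1};t_i,r)\leq
C\varepsilon^2\lambda^{4N-1}.
$$
The constant does not depend on $i$, so the right-hand side is at most
$(\varepsilon\lambda^\beta)^2$. Since $r>\rho(\varepsilon\lambda^\beta)$, the
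definition \eqref{rho} forces $D(\vartheta,\eta_{i+1};t)<r$. If $i+1<J$, then
$t\geq t_{i+2}$. If $i+1=J$, then $t=T$ by the choice of $J$. This proves
\eqref{ind}.

By \eqref{loss} and \eqref{ind} the reduced risk is at most $C\lambda r$, and the
theorem follows. \hfill$\square$

\medskip
Next we show that no approximation can beat the modulus. This part does not use
analyticity.

\begin{theorem}
\label{T2}
Under C1 and C2 we have
$R_\varepsilon\geq c\,\rho(\varepsilon)-C\varepsilon^2$.
\end{theorem}
{\bf Proof.} We use Le Cam's two-point method, in a form which will serve again
below. Let $0\leq t'<t\leq T$ and
$0<r\leq\int_{t'}^t|y_s(\theta)-y_s(\vartheta)|^2\dd s$. Suppose that
$\int_0^t|\Delta(s,x^g_s,g_s)|^2\dd s\leq\varepsilon^2$ for every input with
$\int_{t'}^t|g_s-y_s(\vartheta)|^2\dd s\leq r$. We claim that every approximation
satisfies
\begin{equation}
\label{two}
\Ex_\vartheta\int_{t'}^t|\bar Y_s-y_s(\vartheta)|^2\,\dd s+
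\Ex_\theta\int_{t'}^t|\bar Y_s-y_s(\theta)|^2\,\dd s\geq c\,r .
\end{equation}
With $t'=0$ this gives the theorem.

Let ${\cal E}$ be the event that the first integral in \eqref{two} is at most
$r/4$. On ${\cal E}$ the second one is at least $r/4$. So it suffices to show
that $\Pb_\vartheta({\cal E})\geq1/2$ implies $\Pb_\theta({\cal E})\geq c$. The
likelihood ratio up to time $t$ is
$\exp\{\Gamma_t-\frac12\langle\Gamma\rangle_t\}$, where under $\Pb_\vartheta$
$$
\Gamma_t=\frac1\varepsilon\int_0^t\big\langle\sigma(s,\bar X_s)^{-1}
\Delta(s,\bar X_s,\bar Y_s),\dd W_s\big\rangle .
$$
Choose $C_1$ with $\Pb_\vartheta\{\xi>C_1\}\leq1/8$. On
${\cal E}\cap\{\xi\leq C_1\}$ our assumption and \eqref{gron} give
$\langle\Gamma\rangle_t\leq C_2$. By stopping and Chebyshev's inequality,
$\Pb_\vartheta\{\Gamma_t<-\sqrt{8C_2},\ \langle\Gamma\rangle_t\leq C_2\}\leq1/8$.
Hence $\Pb_\theta({\cal E})\geq\frac14\exp\{-\sqrt{8C_2}-C_2/2\}$.
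\hfill$\square$

\medskip
Formula \eqref{formula} reduces the computation of $\rho$ to a finite-dimensional
problem, and this gives the form of the rate. Balls, polytopes and all compact
sets defined by finitely many analytic inequalities are subanalytic.

\begin{theorem}
\label{T3}
Let C1 and C2 hold, let $\Theta$ be subanalytic, and let $y_0(\cdot)$ be
nonconstant on $\Theta$. Then $\rho(\varepsilon)\asymp\varepsilon^q$ for a
rational $q\in[0,2]$, and
$$
c\,\varepsilon^q\leq R_\varepsilon\leq\sup_{\vartheta\in\Theta}\Ex_\vartheta
\int_0^T|\hat Y_t-Y_t|^2\,\dd t\leq C\varepsilon^q\lambda^{1+\beta q}.
$$
Moreover, $q>0$ if and only if any two parameters with
$y(\vartheta)\not\equiv y(\theta)$ produce different trajectories $x^g$ for at
least one input $g$.
\end{theorem}
{\bf Proof.} Let $\tilde\rho(\varepsilon)$ be the supremum of $t\alpha^2$ over
all $(\vartheta,\theta,t,\alpha)\in\Theta^2\times[0,T]\times[0,1]$ such that
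$$
D(\vartheta,\theta;t)\geq t\alpha^2,\qquad
Q(\vartheta,\theta,t,\alpha)\leq\varepsilon^2 .
$$
By \eqref{formula} we have $\tilde\rho(c\varepsilon)\leq\rho(\varepsilon)$. If
$r>0$ is admissible in \eqref{rho}, then $r\leq C_0t$, and the choice
$\alpha^2=r/(C_0t)$ shows that
$\rho(\varepsilon)\leq C_0\,\tilde\rho(C\varepsilon)$.

We use two results of van den Dries \cite{vdD}. The globally subanalytic sets are
closed under Boolean operations and projections. A globally subanalytic function
of $\varepsilon>0$ either vanishes near $0$ or is equivalent to a nonzero
multiple of a rational power of $\varepsilon$. Since $D$ and $Q$ are analytic
near a compact subanalytic set, the first result shows that $\tilde\rho$ is
globally subanalytic.

Take $\vartheta,\theta$ with $y_0(\vartheta)\neq y_0(\theta)$, and
$t=c_0\varepsilon^2$ with a small $c_0$. Then
$\II(\vartheta,\theta;t,\infty)\leq Ct\leq\varepsilon^2$ and
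$D(\vartheta,\theta;t)\geq ct$. Thus
$c\varepsilon^2\leq\rho(\varepsilon)\leq C$, and therefore
$\rho(\varepsilon)\asymp\varepsilon^q$ with a rational $q\in[0,2]$. The upper
bound for the risk is Theorem \ref{T1}. For $q<2$ the lower bound is Theorem
\ref{T2}. For $q=2$ apply \eqref{two} to the same pair on $[0,c_0\varepsilon^2]$.
On this interval the integral of $\Ex|Y_s-y_s|^2$ is only $O(\varepsilon^4)$, so
$R_\varepsilon\geq c\varepsilon^2$.

Finally, $\vartheta$ and $\theta$ produce the same trajectories for all inputs if
and only if $\II(\vartheta,\theta;T,\infty)=0$. If this happens for a pair with
$D(\vartheta,\theta;T)>0$, then $q=0$. Conversely, let $q=0$. By compactness
there is a point with $D\geq t\alpha^2>0$ and $Q=0$. At this point
$M_T(0,x_0)=0$ for $\eta=\vartheta$. Lemma \ref{L3} on $[0,T]$ with
$K=C_0\alpha^{-2}$ gives $\II(\vartheta,\theta;T,\infty)=0$. \hfill$\square$

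\medskip
We now compute the rate, without logarithmic gaps, when $S$ is affine in
$\vartheta$. A dot denotes the derivative in $\vartheta$, so that
$\Delta=\dot S(t,x,y)(\theta-\vartheta)$. For $h\in\RR^d\setminus\{0\}$ let
$m(\vartheta,h)$ be the order of the zero at $t=0$ of the function
$$
t\longmapsto\dot S\big(t,x_t(\vartheta),y_t(\vartheta)\big)h .
$$
Let $k(\vartheta,h)$ be the least $j\geq0$ such that
\begin{equation}
\label{lie}
{\cal L}_{v_1}\cdots{\cal L}_{v_j}\big[\dot S(\cdot,\cdot,v)h\big](0,x_0)\neq0
\quad\mbox{for some }v,v_1,\ldots,v_j\in\BB .
\end{equation}
These are the derivatives which appear in the observability condition of Hermann
\& Krener \cite{HK}. Both numbers may be infinite. Denote by $m$ and $k$ their
suprema over $\vartheta\in\Theta$ and $h\neq0$. We call a pair $(\vartheta,h)$
{\it relevant} if $\vartheta$ is an interior point of $\Theta$ and
$\dot y_0(\vartheta)h\neq0$.

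\begin{theorem}
\label{T4}
Let C1 and C2 hold, let $\Theta$ be a closed ball, and let $S$ be affine in
$\vartheta$.

{\rm (a)} Suppose that $k=0$ and that $m(\vartheta,h)=m$ for some relevant pair.
Then
$$
R_\varepsilon\asymp\varepsilon^2\ln\frac1\varepsilon\ \ (m=0),\quad\
R_\varepsilon\asymp\varepsilon^{\frac{4m+2}{4m+1}}\ \ (1\leq m<\infty),\quad\
R_\varepsilon\asymp\varepsilon\ \ (m=\infty).
$$

{\rm (b)} Suppose that $1\leq k<\infty$, that $k(\vartheta,h)=k$ for some
relevant pair, and that $S$ is affine in $y$. If $k=1$, suppose also that
$\partial_y\dot S$ does not depend on $x$. Then
$R_\varepsilon\asymp\varepsilon^{2/(2k+1)}$.
\end{theorem}
{\bf Proof.} All these rates are much larger than $\varepsilon^2$, so it is
enough to consider the reduced risk.

{\it Lower bounds.} Take the relevant pair and write $\vartheta_u=\vartheta+uh$.
There are $u_0,t_*>0$ such that $\vartheta_u\in\Theta$ and
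$$
|y_s(\vartheta_u)-y_s(\vartheta_{u'})|\geq c\,|u-u'|\qquad\mbox{for }
s\leq t_*,\quad u,u'\in[0,2u_0].
$$
In particular $D(\vartheta,\vartheta_u;t)\geq cu^2t$ for $t\leq t_*$. Below $c_0$
is a sufficiently small constant.

In case (b) apply $k$ times the identity
$F(t,x^g_t)=F(0,x_0)+\int_0^t{\cal L}_{g_s}F(s,x^g_s)\,\dd s$, starting from
$F=\dot S(\cdot,\cdot,v)h$. The terms at $(0,x_0)$ vanish, so
$|\dot S(t,x^g_t,v)h|\leq Ct^k$ for all $g$ and $v$. Hence
$\II(\vartheta,\vartheta_{u_0};t,\infty)\leq Ct^{2k+1}$. The choice
$t=c_0\varepsilon^{2/(2k+1)}$ gives
$\rho(\varepsilon)\geq c\varepsilon^{2/(2k+1)}$.

In case (a) with $1\leq m<\infty$, the inequality
$|x^g_t-x_t(\vartheta)|\leq C\int_0^t|g_s-y_s(\vartheta)|\,\dd s$ and the
smoothness of $\dot S$ give
$$
\II(\vartheta,\vartheta_u;t,r)\leq Cu^2\big(t^{2m+1}+r\big).
$$
Take $t=\varepsilon^{2/(4m+1)}$, $u=c_0t^m$ and $r=cu^2t$. Then
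$\II\leq\varepsilon^2$, and so
$\rho(\varepsilon)\geq r\asymp\varepsilon^{(4m+2)/(4m+1)}$. If $m=\infty$, the
term $t^{2m+1}$ is absent by analyticity, and $t=t_*$, $u=c_0\sqrt\varepsilon$
give $\rho(\varepsilon)\geq c\varepsilon$. In all these cases we conclude by
Theorem \ref{T2}.

Let $m=0$. For $t=2^{-i}t_*\geq\varepsilon$ put $u=c_0\varepsilon t^{-1/2}$ and
$$
\Lambda_t(z)=\Ex_{\vartheta_z}\int_{t/2}^t|\bar Y_s-y_s(\vartheta_z)|^2\,\dd s .
$$
For $0\leq z\leq u_0$ we have
$\II(\vartheta_z,\vartheta_{z+u};t,\infty)\leq Cu^2t\leq\varepsilon^2$. So
\eqref{two} gives $\Lambda_t(z)+\Lambda_t(z+u)\geq c\varepsilon^2$, whence
$\int_0^{2u_0}\Lambda_t(z)\,\dd z\geq c\varepsilon^2$. There are at least
$c\lambda$ such values of $t$, and the intervals $(t/2,t]$ are disjoint. Thus the
reduced risk averaged over $z$ is at least $c\varepsilon^2\lambda$.

{\it Upper bound in case} (b). Take $N\geq k+1$ in Lemma \ref{L2}, with the
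corresponding pattern, and write $h=\theta-\vartheta$. Since $S$ is affine in
$y$, for $\alpha>0$
$$
{\cal L}_v=L_0+\sum_{j=1}^p\mu_j\,(L_j-L_0),\qquad
\dot S(\cdot,\cdot,v)h=F_0+\sum_{j=1}^p\mu_j\,(F_j-F_0),
$$
where $\mu_j(t)=\langle v-y_t(\eta),e_j\rangle/(\alpha b)$. These coefficients
and their derivatives are $O(\alpha^{-1})$. Hence, at any point $(t,x)$ of
$[0,T]\times\KK$, the expressions in \eqref{lie} of order at most $k$ are bounded
by $C\alpha^{-\nu}\sum_{|w|\leq k+1}|F_w|$ with $\nu=k+1$. If $k=1$ we can take
$\nu=1$, because $L_i-L_0$ differentiates only in $x$ and $\mu_j(F_j-F_0)$ does
not depend on $x$. In both cases $\nu<2k$.

By the definition of $k$ and compactness, the largest of these expressions is at
least $c|h|$ in a neighborhood of $(0,x_0)$, uniformly in $\vartheta$. So there
is a fixed $\delta\leq\min(\ell_0,1,T)$ such that for all inputs and centers
$$
M_\ell(t,x^g_t)\geq c\,\ell^{\,k}\alpha^\nu|\theta-\vartheta|,\qquad
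t,\ell\leq\delta .
$$
Use the dyadic scheme with $t_0=\varepsilon^{2/(2k+1)}$,
$J=\max\{i:t_i\leq\delta\}$ and $\alpha_i=2^{-\gamma i}$, where
$1/2<\gamma<k/\nu$. By \eqref{est},
$$
\Ex_\vartheta|\eta_{i+1}-\vartheta|^2\leq
C\varepsilon^2\,t_i^{-2k-1}\alpha_i^{-2\nu}.
$$
Each $\eta_{i+1}$, including the last one, is used during a time at most $Ct_i$.
With \eqref{energy}, the reduced risk is at most
$$
C\sum_{i<J}\big(t_i\alpha_i^2+\varepsilon^2t_i^{-2k}\alpha_i^{-2\nu}\big)=
Ct_0\sum_{i<J}\big(2^{(1-2\gamma)i}+2^{2(\gamma\nu-k)i}\big)\leq Ct_0 .
$$

{\it Upper bound in case} (a). Let $r$ be the claimed rate, multiplied by a large
constant if $m=0$. Since $k=0$, the choice of $V$ gives
$M_\ell(0,x_0)\geq c|\theta-\vartheta|$ for $\alpha=1$. Begin with a probe of
amplitude $1$ on $[0,r]$, and let $\eta_0$ be the resulting MDE. By \eqref{est},
$$
|\eta_0-\vartheta|\leq C\varepsilon\,\zeta\,r^{-1/2}.
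$$
If $m=\infty$, apply $y(\eta_0)$ on $[r,T]$. The reduced risk is then at most
$C(r+\varepsilon^2/r)\leq C\varepsilon$.

Let $m<\infty$ and $N\geq m+1$. For $\eta=\vartheta$ and $w$ consisting of $j+1$
zeros, $F_w(0,x_0)$ is the $j$-th derivative at $t=0$ of
$\dot S(t,x_t(\vartheta),y_t(\vartheta))(\theta-\vartheta)$. The functions $F_w$
are linear in $\theta-\vartheta$, with matrices continuous in the other
variables. By compactness there is $\delta\leq\min(\ell_0,1,T)$ such that
$$
M_\ell(t,x^g_t)\geq c\,\ell^{\,m}|\theta-\vartheta|\qquad\mbox{if }\
t,\ \ell,\ |\eta-\vartheta|\leq\delta .
$$
After time $r$ continue by the dyadic scheme with $t_0=r^{1/(2m+1)}\geq r$,
$J=\max\{i:t_i\leq\delta\}$ and $\alpha_i=0$. If
$|\eta_i-\vartheta|\leq\delta$, then \eqref{est} gives
$$
|\eta_{i+1}-\vartheta|\leq C\varepsilon\,\zeta_i\,t_i^{-m-1/2}\leq
C\varepsilon\,\zeta_i\,r^{-1/2}.
$$
By induction this holds for all $i$ on the event that $\zeta$ and all $\zeta_i$
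are at most $c_0\sqrt r/\varepsilon$. The complement of this event has
probability at most $C\lambda e^{-cr/\varepsilon^2}\leq\varepsilon^2$ (for $m=0$
this is where the large constant is used). Therefore the reduced risk is at most
$$
C\Big(r+\frac{t_0\,\varepsilon^2}{r}+\varepsilon^2\sum_{i<J}t_i^{-2m}\Big).
$$
For $m=0$ this is $O(\varepsilon^2\lambda)$. For $m\geq1$ it is
$O(r+\varepsilon^2t_0^{-2m})=O(r)$. \hfill$\square$

\section{Discussion}

{\it Linear case.} Let $n=p=1$, $T=1$, $x_0=0$, let $m\geq1$ be an integer, and
let $\Theta$ be a disc in the half-plane $\vartheta_2>0$. Consider
$$
\dd X_t=(\vartheta_1-\vartheta_2Y_t)\,\dd t+\varepsilon\,\dd W_t,\qquad
\dd Y_t=-m\,t^{m-1}\dd t+Z_t\,\dd W_t,\qquad Y_1=X_1 .
$$
With $P_t=(1+\vartheta_2(1-t))^{-1}$, the solution is
$Y_t=y_t+P_t(X_t-x_t)=y_t+\varepsilon\int_0^tP_s\,\dd W_s$, where
$$
y_t=y_0-t^m,\qquad y_0=\frac{1+\vartheta_1+\vartheta_2/(m+1)}{1+\vartheta_2}.
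$$
So C1 and C2 hold. Here $\dot Sh=h_1-h_2y$ and $k=0$. The largest order
$m(\vartheta,h)$ is $m$, and it is attained at $h=(y_0,1)$. For this direction
$\dot y_0h=[(m+1)(1+\vartheta_2)]^{-1}\neq0$. By Theorem \ref{T4},
$R_\varepsilon\asymp\varepsilon^{(4m+2)/(4m+1)}$. For $m=1$ the coefficients are
constant and the rate is $\varepsilon^{6/5}$.

Compare this with an observer of the exact solution $X$. Its trend is
$$
\mu+\vartheta_2t^m-\vartheta_2P_t(X_t-x_t),\qquad
\mu=\vartheta_1-\vartheta_2y_0,
$$
and $y_0=1+\mu+\vartheta_2/(m+1)$. Take two parameters with the same $\mu$ and
different $\vartheta_2$. They have different $y_0$, and the Kullback--Leibler
divergence of their laws on $[0,t]$ is at most $C(1+\varepsilon^{-2}t^{2m+1})$.
So the risk of this observer is at least $c\varepsilon^{2/(2m+1)}$. Thus $Y$ can
be recovered at a strictly better rate from a suitably perturbed system than from
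the exact one.

For the multidimensional trend $S=Ax+By$ with $\vartheta=(A,B)$, a direct
computation of \eqref{lie} shows that $k$ is the least integer such that
$x_0,Ax_0,\ldots,A^kx_0$ and the columns of $B,\ldots,A^{k-1}B$ span $\RR^n$ for
all $\vartheta\in\Theta$. The structural conditions of Theorem \ref{T4}(b) hold.
If $1\leq k<\infty$, then under C2 and the relevance condition the rate is
$\varepsilon^{2/(2k+1)}$.

\bigskip

{\it Analyticity cannot be replaced by smoothness.} Let $T=3$, and let
$\chi_1,\chi_2,\chi_3$ be nonzero nonnegative $C^\infty$ functions, with $\chi_j$
supported in $(j-1,j)$. Let $\Theta$ be the unit disc,
$X=(X',X'')\in\RR^2\times\RR$, $x_0=0$, and
\begin{gather*}
\dd X'_t=\chi_1(t)Y_t\,\dd t+\varepsilon\,\dd W'_t,\qquad
\dd X''_t=\chi_2(t)\langle\vartheta,X'_t\rangle\,\dd t+\varepsilon\,\dd W''_t,\\
\dd Y_t=\vartheta\,\dd\chi_3(t)+Z_t\,\dd W_t,\qquad Y_3=0 .
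\end{gather*}
Then $Y_t=\chi_3(t)\vartheta$. Put $h=\theta-\vartheta$. If
$0<r\leq D(\vartheta,\theta;t)$, then $t>2$ and $r\leq C|h|^2$. The input equal
to $c\sqrt r\,h/|h|$ on $[0,1]$ and to $y(\vartheta)$ afterwards shows that
$\II(\vartheta,\theta;t,r)\geq cr|h|^2\geq cr^2$. Hence
$\rho(\varepsilon)\leq C\varepsilon$.

Now take any approximation, and let $\vartheta$ be uniformly distributed on
$\Theta$. The observations on $[0,1]$ are independent of $\vartheta$. They
determine $W'_1$ and $\Xi=\int_0^1\chi_1\bar Y_s\,\dd s$, and
$\bar X'_t=\Xi+\varepsilon W'_t$ for $t\geq1$. Condition on these observations,
and let $\vartheta^*$ be the reflection of $\vartheta$ in a line through $0$ and
$\Xi$. Since $\langle\vartheta-\vartheta^*,\Xi\rangle=0$, on the event
$\{|W'_1|\leq1\}$ the conditional laws under $\vartheta$ and $\vartheta^*$ have
bounded Kullback--Leibler divergence. By the two-point inequality, the sum of the
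two conditional risks is at least $c|\vartheta-\vartheta^*|^2$. The reflection
preserves the uniform distribution, so averaging gives $R_\varepsilon\geq c>0$.

\bigskip

{\it On condition C2.} Suppose that $S$, $f$ and $\Phi$ are real analytic and
that \eqref{fw}--\eqref{bw} has a square integrable adapted solution. Suppose
also that, uniformly for $\vartheta$ near $\Theta$, the functions $S$ and $f$ are
Lipschitz in $(x,y,z)$ and the limit equation
$$
\partial_tu+u'_x\,S(\vartheta,t,x,u)+f(\vartheta,t,x,u,0)=0,\qquad
u(T,x)=\Phi(\vartheta,x),
$$
has a classical solution with bounded $u'_x$ and $u''_{xx}$. Then C2 holds with
$y_t=u(t,x_t)$, where $\dd x_t/\dd t=S(\vartheta,t,x_t,u(t,x_t))$.

Indeed, by It\^o's formula $U_t=Y_t-u(t,X_t)$ and
$\tilde Z_t=Z_t-\varepsilon u'_x\sigma$ satisfy a backward equation with $U_T=0$
and trend bounded by $C(|U_t|+|\tilde Z_t|+\varepsilon)$. The usual a priori
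estimate \cite{EPQ} gives $\Ex|U_t|^2\leq C\varepsilon^2$. Gronwall's lemma then
gives the same bound for $X_t-x_t$, and hence for $Y_t-y_t$.

To see analyticity, solve the limit ordinary system from $(x_0,y_0)$ with an
arbitrary $y_0$. The difference $U=y_t-u(t,x_t)$ satisfies
$|\dd U/\dd t|\leq C|U|$, so
$$
|y_T-\Phi(\vartheta,x_T)|\geq c\,|y_0-u(0,x_0)| .
$$
Thus $u(0,x_0)$ is the only root of the analytic equation
$y_T=\Phi(\vartheta,x_T)$, and it is nondegenerate. By the implicit function
theorem $y_0(\vartheta)$ is analytic, and so is $y_t(\vartheta)$.

\bigskip

{\it Adaptive control.} The backward equation was used only through C2, so the
results apply to other targets. Regard $\bar Y$ in \eqref{obs} as a control with
cost $\Ex_\vartheta[\int_0^TG(t,\bar X_t,\bar Y_t)\,\dd t+G_T(\bar X_T)]$.
Suppose that, uniformly in $\vartheta$, the problem with $\varepsilon=0$ has a
value function ${\cal V}\in C^{1,2}$ with bounded ${\cal V}''_{xx}$ and a
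Lipschitz optimal feedback $u$, such that for $y\in\BB$
$$
\partial_t{\cal V}+\langle S(\vartheta,t,x,y),\nabla_x{\cal V}\rangle+G(t,x,y)
\asymp|y-u(t,x,\vartheta)|^2 .
$$
This holds in the standard linear-quadratic problem. Let C1 hold, and let the
optimal open-loop control $y_t(\vartheta)$ be analytic and interior to $\BB$.

By It\^o's formula, the cost equals ${\cal V}(0,x_0)+O(\varepsilon^2)$ plus a
term of the order of $\Ex_\vartheta\int|\bar Y_t-u(t,\bar X_t,\vartheta)|^2\dd t$.
By Gronwall's lemma, this term and the reduced risk bound each other up to a
constant factor and $O(\varepsilon^2)$. In particular the optimal cost for known
$\vartheta$ is ${\cal V}(0,x_0)+O(\varepsilon^2)$. Hence the bounds of Theorems
\ref{T1}, \ref{T2} and \ref{T4}, and those of Theorem \ref{T3} for $q<2$, hold
under their respective assumptions for the minimax regret.

\bigskip

{\it Open questions.} A logarithm in Theorem \ref{T1} is unavoidable. In Theorem
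\ref{T4}(a) with $m=0$ we have $D\leq C\,\II$, so
$\rho(\varepsilon)\leq C\varepsilon^2$, whereas
$R_\varepsilon\asymp\varepsilon^2\ln(1/\varepsilon)$. We do not know the best
power of the logarithm in general. Unlike \cite{KZ}, we obtain orders and not
exact constants. Systems in which $\sigma$ depends on $Y$, or $S$ depends on $Z$,
are not treated here.

\end{document}
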